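# A short proof of the stability theorem for MPC based on finite-step control Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noroozi, Geiselhart, Grüne and Wirth analyzed model predictive control (MPC) without terminal conditions when the running cost is a finite-step control Lyapunov function (fs-CLF) and optimal controls exist. With linear decay and transient bounds, they obtain asymptotic stability beyond an explicit horizon. They obtain semiglobal practical stability with linear decay and power-type transients, and for any fs-CLF after a rescaling of the cost. We give a short, self-contained proof of all three statements, with the same horizon. A scalar recursion replaces the linear program behind that horizon, and all comparison functions are explicit.

## 1. Introduction

A finite-step control Lyapunov function has to decrease only after a fixed number of suitably controlled steps, and it may grow in between. Such functions are easier to find than ordinary control Lyapunov functions, which makes them attractive as running costs in MPC. The main stability theorem of Noroozi, Geiselhart, Grüne and Wirth [1, Theorem 22], restated as Theorem 7 below, gives conditions under which this choice works without terminal costs, terminal constraints or contraction constraints.

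The proof in [1] bounds the optimal value functions and then imports three results:

- An explicit stabilizing horizon [2, Corollary 6.21 and Remark 6.22]. This rests on the linear program of Grüne [3], solved in closed form by Grüne, Pannek, Seehafer and Worthmann [4].
- A theorem on semiglobal practical stability [2, Theorem 6.37].
- A rescaling theorem that makes the decay rate of a Lyapunov function linear.

The first two concern equilibria and have to be adapted to closed sets.

The proof given here needs none of these results. We take the optimal value at the *next* closed-loop state and subtract the predicted running costs from it one at a time. In the linear case each subtraction removes at least a prescribed fraction of what is left. The final remainder is exactly the error term in the Lyapunov inequality. This error is therefore at most a small multiple of the value being estimated, and it can be moved to the other side. The horizon of [1] follows at once. The same remainders also handle the nonlinear cases.

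Several ingredients come from earlier work. Inequality (6) below underlies one family of constraints in the linear program; see [3] and [4, Lemma 3.3]. Geometric decay under a linear bound on the value function appears in Lincoln and Rantzer [5] for value iteration, and in Tuna, Messina and Teel [6] and Grüne and Rantzer [7] for MPC. These MPC arguments are short, but give a horizon asymptotically twice the one required here; see the survey [8] and Remark 8. The sharper horizon comes from linear programming in [4] and in the later extension [9]. Reble and Allgöwer [10] obtain a continuous-time counterpart. The averaging step in Lemma 5(b) is that of Grimm, Messina, Tuna and Teel [11]. Our rescaling is an elementary discrete version of an idea of Massera [12]; compare also Sontag [13]. The contribution of this note is the direct derivation of the sharper horizon, and the resulting complete proof of the theorem. No cited result is used in the proofs.

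Section 2 fixes notation and Section 3 recalls fs-CLFs. Section 4 contains the MPC scheme, the theorem and its proof. Section 5 gives concluding remarks.

## 2. Notation

We write $\mathbb N=\{0,1,2,\dots\}$. The class $\mathcal K$ consists of the continuous, strictly increasing functions $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ that vanish at zero. Its unbounded members form $\mathcal K_\infty$. A continuous function $\beta(r,t)$ belongs to $\mathcal{KL}$ if it is of class $\mathcal K$ in $r$ and decreases to zero in $t$. The $k$-th iterate of $\alpha$ is $\alpha^k$, with $\alpha^0=\mathrm{id}$. By $\alpha<\mathrm{id}$ we mean that $\alpha(r)<r$ for all $r>0$.

## 3. Preliminaries

We study the system
$$
x(t+1)=g(x(t),u(t)),\qquad x(t)\in\mathcal X\subseteq\mathbb R^n,\quad u(t)\in\mathcal U\subseteq\mathbb R^m .
$$
A finite or infinite trajectory is *feasible* if its states lie in $\mathcal X$ and its inputs in $\mathcal U$. Stability refers to a *measurement function*, that is, a continuous $\omega:\mathbb R^n\to\mathbb R_{\ge0}$ with nonempty zero set. This set need not be compact.

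**Definition 1** ([1, Definitions 3 and 6]). A continuous $V:\mathbb R^n\to\mathbb R_{\ge0}$ is an *fs-CLF* with step size $M\ge1$ if the following hold.

1. There are $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ with $\underline\alpha\circ\omega\le V\le\overline\alpha\circ\omega$.
2. There are a map $q:\mathcal X\to\mathcal U^M$, functions $\kappa_1,\dots,\kappa_M\in\mathcal K$, and $\alpha\in\mathcal K_\infty$ with $\alpha<\mathrm{id}$, with this property. For every $\xi\in\mathcal X$, the trajectory $z_0=\xi,z_1,\dots,z_M$ generated by $q(\xi)$ is feasible, satisfies $\omega(z_j)\le\kappa_j(\omega(\xi))$ for $1\le j\le M$, and
$$
V(z_M)\le\alpha(V(\xi)). \tag{1}
$$

For any fs-CLF there is a *transient bound* $\hat\kappa\in\mathcal K_\infty$ with
$$
V(z_j)\le\hat\kappa(V(\xi)),\qquad 1\le j\le M-1. \tag{2}
$$
For instance, take $\hat\kappa=\mathrm{id}+\sum_j\overline\alpha\circ\kappa_j\circ\underline\alpha^{-1}$.

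Put $\kappa:=\max\{\mathrm{id},\hat\kappa\}$. Applying $q$ anew every $M$ steps produces an infinite feasible trajectory from $\xi$ with
$$
V(z_{kM+j})\le\kappa\circ\alpha^k(V(\xi)),\qquad k\in\mathbb N,\quad 0\le j\le M-1. \tag{3}
$$

## 4. fs-CLF-based classic MPC

### 4.1. The scheme

Let $V$ be an fs-CLF. The running cost is $\ell:=\rho\circ V$ with $\rho\in\mathcal K_\infty$, so the unscaled cost corresponds to $\rho=\mathrm{id}$.

**Problem 2.** Given $\xi\in\mathcal X$ and a horizon $N\ge1$, minimize $\sum_{k=0}^{N-1}\ell(x_k)$ over all feasible trajectories $x_0=\xi,x_1,\dots,x_N$. The infimum is denoted by $V_N(\xi)$.

As in [1], we assume throughout that the infimum is attained for the horizon used by the controller. Minimizers need not be unique, and any of them may be selected.

**Algorithm 3.** At time $t\in\mathbb N$, solve Problem 2 for $\xi=x(t)$ and apply the first optimal input, so that $x(t+1)=x_1$.

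We write $x(t)$ for closed-loop states and $x_k$ for predicted states.

**Definition 4** ([1, Definitions 4 and 20]). The closed loop is *asymptotically $\omega$-stable* if there is $\beta\in\mathcal{KL}$ with $\omega(x(t))\le\beta(\omega(x(0)),t)$ for all $x(0)\in\mathcal X$ and $t\in\mathbb N$.

The scheme is *semiglobally practically asymptotically $\omega$-stabilizing* if there is $\beta\in\mathcal{KL}$ such that, for all $\Delta>\delta>0$, there is $N_{\delta,\Delta}$ for which
$$
\omega(x(t))\le\max\{\beta(\omega(x(0)),t),\,\delta\},\qquad t\in\mathbb N,
$$
whenever $N\ge N_{\delta,\Delta}$, $x(0)\in\mathcal X$ and $\omega(x(0))<\Delta$.

The closed loop stays in $\mathcal X$ by construction. Hence the first estimate, taken at $t=1$, also makes the MPC feedback admissible in the sense of [1, Definition 3].

We use only two properties of the fs-CLF in general. With $\varphi_1:=\rho\circ\underline\alpha$ and $\varphi_2:=\rho\circ\overline\alpha$, we have on $\mathcal X$
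$$
\varphi_1\circ\omega\le\ell\le\varphi_2\circ\omega. \tag{4}
$$
Inserting the trajectory from (3) into Problem 2 gives, for every horizon $j\ge1$,
$$
\ell\le V_j\le S\circ V,\qquad S(r):=M\sum_{k=0}^{\infty}\rho\circ\kappa\circ\alpha^k(r)\in[0,\infty]. \tag{5}
$$

### 4.2. From bounds on the value function to stability

The following lemma is the central step.

**Lemma 5.** *Let $N\ge2$, let $x_0,\dots,x_N$ be optimal for Problem 2, and set*
$$
e:=V_N(x_1)-V_N(x_0)+\ell(x_0).
$$

*(a) If $V_j\le\gamma_j\ell$ on $\mathcal X$ for $2\le j\le N$, with constants $\gamma_j\ge1$, then*
$$
e\le P\,V_N(x_1),\qquad P:=\prod_{j=2}^N\Big(1-\frac1{\gamma_j}\Big).
$$

*(b) If $V_j\le\sigma\circ\ell$ on $\mathcal X$ for $2\le j\le N$, with $\sigma\in\mathcal K_\infty$, then*
$$
e\le\sigma\Big(\frac{V_N(x_0)}{N-1}\Big).
$$

*Proof.* Define the remainders
$$
r_k:=V_N(x_1)-\sum_{i=1}^{k-1}\ell(x_i),\qquad 1\le k\le N.
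$$
They decrease from $r_1=V_N(x_1)$ to $r_N=e$. Starting at $x_1$, one may follow the given trajectory to $x_k$ and then take any $N-k+1$ feasible steps. Hence
$$
r_k\le V_{N-k+1}(x_k),\qquad 1\le k\le N-1. \tag{6}
$$

(a) By (6) we have $\ell(x_k)\ge r_k/\gamma_{N-k+1}$, so
$$
r_{k+1}=r_k-\ell(x_k)\le\Big(1-\frac1{\gamma_{N-k+1}}\Big)r_k .
$$
The factors are nonnegative, so these inequalities can be chained whatever the signs of the $r_k$. This gives $r_N\le Pr_1$.

(b) Some $k\in\{1,\dots,N-1\}$ satisfies $\ell(x_k)\le V_N(x_0)/(N-1)$. For this $k$, (6) gives $e\le r_k\le\sigma(\ell(x_k))$. ∎

**Proposition 6.**

*(a) Let $N\ge2$. If the bounds in Lemma 5(a) hold and $\gamma_NP<1$, then the closed loop is asymptotically $\omega$-stable.*

*(b) If there is $\sigma\in\mathcal K_\infty$ with $V_j\le\sigma\circ\ell$ on $\mathcal X$ for all $j$, then the scheme is semiglobally practically asymptotically $\omega$-stabilizing.*

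*Proof.* Write $w_t:=V_N(x(t))$ and $\ell_t:=\ell(x(t))$. By (4) and (5), $\omega(x(t))\le\varphi_1^{-1}(w_t)$.

(a) Lemma 5(a) and $w_t\le\gamma_N\ell_t$ give
$$
(1-P)\,w_{t+1}\le w_t-\ell_t\le\Big(1-\frac1{\gamma_N}\Big)w_t. \tag{7}
$$
Since $P<1/\gamma_N$, we get $w_{t+1}\le\lambda w_t$ for some $\lambda\in(0,1)$ depending only on $P$ and $\gamma_N$. The claim follows with $\beta(r,t)=\varphi_1^{-1}\big(\gamma_N\lambda^t\varphi_2(r)\big)$.

(b) Given $\Delta>\delta>0$, put $\eta:=\varphi_1(\delta)/2$ and $R:=2\eta+\sigma(\varphi_2(\Delta))$. All sufficiently large $N$ satisfy
$$
\sigma\Big(\frac R{N-1}\Big)\le\min\Big\{\eta,\ \tfrac12\sigma^{-1}(\eta)\Big\}.
$$
For such $N$, Lemma 5(b) and $\ell_t\ge\sigma^{-1}(w_t)$ give
$$
w_{t+1}\le
\begin{cases}
2\eta & \text{if } w_t\le\eta,\\
w_t-\tfrac12\ell_t & \text{if } \eta<w_t\le R.
\end{cases} \tag{8}
$$
Thus the sequence $(w_t)$ cannot leave either of the intervals $[0,R]$ and $[0,2\eta]$.

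Let $\omega(x(0))<\Delta$, so that $w_0\le\sigma\circ\varphi_2(\omega(x(0)))\le R$. If $w_t>2\eta$, the second case of (8) applies at all times $0,\dots,t$. Then $w_0\ge\dots\ge w_t$, and summing gives
$$
w_0\ge\frac12\sum_{s=0}^{t}\ell_s\ge\frac{t+1}2\,\sigma^{-1}(w_t).
$$
Therefore $w_t\le\max\{\sigma(2w_0/(t+1)),\,\varphi_1(\delta)\}$ for every $t$. The claim follows with
$$
\beta(r,t)=\varphi_1^{-1}\circ\sigma\Big(\frac{2\,\sigma(\varphi_2(r))}{t+1}\Big),
$$
which is of class $\mathcal{KL}$ and independent of $\delta$, $\Delta$ and $N$. ∎

### 4.3. The main theorem

**Theorem 7** ([1, Theorem 22]). *Let $V$ be an fs-CLF with step size $M$, decay function $\alpha$ in (1) and transient bound $\hat\kappa$ in (2). Consider Algorithm 3, under the standing assumption that minimizers exist.*

*(i) Let $\alpha(r)=cr$ with $c\in[0,1)$ and $\hat\kappa(r)=dr$ with $d>0$. Put $\gamma:=Md/(1-c)$. With running cost $V$, the closed loop is asymptotically $\omega$-stable for all*
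$$
N>2+\frac{\ln(\gamma-1)}{\ln\gamma-\ln(\gamma-1)}. \tag{9}
$$
*If $\gamma\le1$, where this expression is undefined, the conclusion holds for all $N\ge2$.*

*(ii) Let $\alpha(r)=cr$ with $c\in[0,1)$ and $\hat\kappa(r)\le p\max\{r^a,r^b\}$ with $a,b,p>0$. With running cost $V$, the scheme is semiglobally practically asymptotically $\omega$-stabilizing.*

*(iii) With no further condition on $\alpha$ and $\hat\kappa$, there is $\rho\in\mathcal K_\infty$ such that the scheme with running cost $\rho\circ V$ is semiglobally practically asymptotically $\omega$-stabilizing.*

*Proof.* (i) For $\gamma>1$, taking logarithms shows that (9) is equivalent to
$$
\gamma\,(1-1/\gamma)^{N-1}<1. \tag{10}
$$
In particular, (9) forces $N\ge2$.

Suppose that $M\ge2$ and $d\ge1$. Then $\gamma\ge2$ and $\kappa(r)=dr$, so (5) reads $V_j\le\gamma V$. With $\gamma_j=\gamma$, inequality (10) says that $\gamma_NP<1$, and Proposition 6(a) applies.

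Otherwise, put $\mu:=c$ if $M=1$ and $\mu:=d$ if $M\ge2$. Then $\mu<1$, and the first input of $q(\xi)$ gives $V(z_1)\le\mu V(\xi)$. Repeating this single step yields $V_j\le\gamma_jV$ with $\gamma_j=1+\mu+\dots+\mu^{j-1}$. Since $1-1/\gamma_j=\mu\gamma_{j-1}/\gamma_j$, we obtain $\gamma_NP=\mu^{N-1}<1$. So Proposition 6(a) applies for every $N\ge2$.

(ii) Here $\kappa(r)\le r+pr^a+pr^b$. Summing the geometric series in (5) gives $V_j\le\sigma\circ V$ with
$$
\sigma(r)=M\Big(\frac r{1-c}+\frac{p\,r^a}{1-c^a}+\frac{p\,r^b}{1-c^b}\Big).
$$
Now apply Proposition 6(b).

(iii) For $r>0$ the iterates $\alpha^k(r)$ decrease strictly. Their limit is a fixed point of $\alpha$ and is therefore zero. Hence $s_k:=\kappa\circ\alpha^k(1)$ decreases strictly to zero. Define $\rho\in\mathcal K_\infty$ by
$$
\rho(0)=0,\qquad \rho(s_k)=2^{-k},\qquad \rho(s)=s/s_0\ \text{ for } s\ge s_0,
$$
with linear interpolation between consecutive $s_k$.

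Given $R>0$, choose $k_0$ with $\alpha^{k_0}(R)\le1$. For $r\le R$ and $k\ge k_0$ we have
$$
\rho\circ\kappa\circ\alpha^k(r)\le\rho(s_{k-k_0})=2^{k_0-k}.
$$
So the series $S$ in (5) converges uniformly on bounded intervals. Its terms belong to $\mathcal K_\infty$, and hence so does $S$. Proposition 6(b) applies with $\sigma=S\circ\rho^{-1}$. ∎

**Remark 8.** The familiar short argument, reviewed in [8], applies geometric decay to the tails $\sum_{i=k}^{N-1}\ell(x_i)$ and afterwards pays for one additional step. It requires $\gamma(\gamma-1)(1-1/\gamma)^{N-1}<1$. The remainder $r_k$ is the same tail plus $e$, so it already contains the cost of extending the horizon. This removes the factor $\gamma-1$ and leaves (10). For $\gamma=10$, the two conditions are $N\ge44$ and $N\ge23$.

Moreover, combining (7) with $w_t-\ell_t\le(\gamma_N-1)\ell_t$ gives
$$
w_{t+1}\le w_t-\Big(1-\frac{(\gamma_N-1)P}{1-P}\Big)\ell_t .
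$$
The bracket is the suboptimality index of [4, Theorem 5.4] for control horizon one and no additional terminal weight. That theorem also gives conditions under which the index is the exact value of the linear program. This further statement is neither needed nor reproved here.

**Example 9.** The second case in the proof of (i) covers parameters for which the bound $V_j\le\gamma V$ can fail. Take $g(x,u)=x/2$ on $\mathbb R$, with $V(x)=\omega(x)=|x|$ and $M=2$. Then $c=1/4$ and $d=1/2$ give $\gamma=4/3$, whereas $V_2(x)=\tfrac32|x|$. The proof in [1] uses (2) also for $j=0$, which amounts to assuming $d\ge1$. The argument above shows that the statement nevertheless holds for all $d>0$.

## 5. Conclusions and outlook

All three parts of the theorem follow from the remainder inequality (6). Under linear bounds it becomes a geometric recursion and gives the explicit horizon. Under nonlinear bounds it is applied at one cheap predicted state, and a summation along the closed loop gives the $\mathcal{KL}$ estimate.

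It would be interesting to know whether similar remainders can replace the linear programs that [9] uses for detectable running costs and general terminal costs.
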